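\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{\LARGE \bf A Packet-Rate Theorem for Multiple Systems with Multiplicative Noises Polled over a Shared Unreliable Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many uplink packets are needed to stabilize, in mean square, several linear subsystems with independent multiplicative noises. Each subsystem has a local controller and its own input from a remote controller. The remote controller polls the subsystems, packets are lost independently, and the downlink is perfect. Polling is limited to $M$ packets per step, with a finite burst allowance that the designer may choose. We prove that the best mean-square growth exponent over all scheduling and control strategies, uniformly in the initial law, is the maximum of $\sum_i\Lambda_i(\theta_i,\eta)-\eta M$ over probability vectors $\theta$ and prices $\eta\ge0$. Here $\Lambda_i$ is a limiting exponent of subsystem $i$ alone, built from its moment of order $2\theta_i$ and its growth during outages. For many identical subsystems, each stabilizable over a dedicated uplink, the required rate per subsystem tends to the least rate that keeps the expected logarithm of the state from growing. For scalar subsystems with a random gain, a noise-free remote input and no local actuator, the exponent is explicit, also when no bursts are allowed. There is a subsystem with Gaussian gain of which any number of copies can be stabilized with one packet per step, although no state-independent schedule stabilizes two. Moreover, mean-square stabilizability is not determined by the means and variances of the noises.
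\end{abstract}
\begin{IEEEkeywords}
Multiplicative noise, local and remote controls, shared uplink, mean-square stabilization, separation principle.
\end{IEEEkeywords}

\section{Introduction}

In a networked control system (NCS), many feedback loops compete for one communication medium, and the medium loses packets. The first design question is how much of the medium the loops need in order to be stable at all.

We answer this question for the following NCS. There are $L$ linear subsystems with multiplicative noises. Each has a local controller that observes its state, and each receives a separate input from a remote controller. At every step the remote controller grants the uplink to some of the subsystems. A granted subsystem sends its state, the packet may be lost, and whatever arrives is broadcast over a perfect downlink. The schedule and all controllers are designed jointly.

Optimal local and remote control with a dedicated uplink for each subsystem and additive noise was studied in \cite{aon,lx}, and the critical loss probabilities were found in \cite{oan}. Qi, Xie and Zhang \cite{qxz} formulated the multiplicative noise model that we use and studied its finite horizon quadratic cost. They pointed out that the estimation error then depends on the inputs, so that the separation principle is in question.

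Shared channels are well understood when the noise is additive. The optimal measurement schedule in linear quadratic Gaussian control can be fixed without looking at the data \cite{mpd}. The necessary and sufficient condition of Liu et al.\ \cite{liu} for remote estimation of many processes involves only the most unstable process, so the number of processes is irrelevant. Particular stabilizing schedulers are analyzed in \cite{wyb,kq,xmx}. With multiplicative noise, moment-dependent limits are known for one scalar loop with a random actuation gain \cite{rs}, and finitely many bits per step can stabilize one scalar loop with an unbounded random gain \cite{kprs}. We know of no exact stabilizability condition for several multiplicative noise loops that share a scheduled uplink.

Two difficulties arise. 1) Without multiplicative noise, one packet lets the remote controller remove an arbitrarily large controllable state. With it, a packet may reduce the state only by a random factor, so the subsystems compete persistently for the uplink. 2) Once the schedule depends on the received states, second moments obey no closed recursion, and the conditional laws of the states are not Gaussian.

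Our approach starts from the inequality $\sum_i m_i\ge\prod_i m_i^{\theta_i}$, valid for $m_i\ge0$ and every probability vector $\theta$. We apply it to the conditional second moments of the subsystems. After a price is put on grants, minimizing the expected product splits exactly into $L$ separate problems. This gives a family of lower bounds. We then construct one strategy that attains the largest of them, by adjusting $\theta$ and the price on line. The results are as follows.

1) For subsystems of any dimension, with noise on the state and on both inputs, and for a packet budget that allows finite bursts, Theorem \ref{th1} expresses the optimal exponent of the network through exponents of single subsystems. The latter are defined by limits.

2) For scalar subsystems with a noise-free remote input and no local actuator, Theorem \ref{th2} gives an explicit formula under an arbitrary fixed constraint on the set granted at each step.

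3) In large networks of identical, individually stabilizable subsystems with bursts allowed, mean-square stability costs asymptotically no more packets than controlling the expected logarithm of the state (Theorem \ref{th3}).

4) Separating the schedule from the states can reduce the number of stabilizable subsystems from infinity to one. Also, no test that uses only the first two moments of the noises, such as the usual coupled Riccati equations, can decide stabilizability (Section V).

Several ideas come from elsewhere. Viewing the logarithm of a state as a queue length links the problem to large-deviation scheduling \cite{sr,lv} and effective bandwidths \cite{kelly}. Pricing a shared resource to decouple its users follows Whittle \cite{whittle}. Steering by the gradient of a smooth potential is in the spirit of Blackwell approachability \cite{blackwell}. Our single-subsystem exponents are controlled versions of moment Lyapunov exponents \cite{arnold}.

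Section II formulates the problem and states the general theorem. Section III solves the scalar case. Section IV discusses additive noise, large networks and separation. Section V gives examples, Section VI concludes, and the Appendices prove the general theorem.

Notation: $|\cdot|$ is the Euclidean norm, $t^+=\max(t,0)$, and $\Delta=\{\theta\in[0,1]^L:\sum_i\theta_i=1\}$. Logarithms are natural, $\log0=-\infty$, $0^0=1$ and $0\log0=0$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Existence of Stabilizing Strategies}

\subsection{Problem Formulation}

Subsystem $i=1,\dots,L$ has a state of arbitrary finite dimension, which obeys
\begin{align}\label{sys}
x^i_{k+1}=(A^i+w^i_k\bar A^i)x^i_k+(B^i+w^i_k\bar B^i)u^i_k+(B^{i0}+w^i_k\bar B^{i0})u^{0i}_k+v^i_k .
\end{align}
Here $u^i_k$ is the local input and $u^{0i}_k$ is the remote input. The vectors $X_k$ and $U_k$ stack all states and all inputs. The remote controller chooses grants $s^i_k\in\{0,1\}$, and a packet from subsystem $i$ arrives at time $k$ when $s^i_k\gamma^i_k=1$, where $\gamma^i_k\in\{0,1\}$ is the channel variable.

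\begin{assumption}\label{as1}
All $x^i_0,w^i_k,v^i_k,\gamma^i_k$ are independent and square integrable, and the laws of the last three do not depend on $k$. The scalars $w^i_k$ have mean zero, and $Pr(\gamma^i_k=1)=p_i\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as2}
The controllers may use a common random seed, which generates $\F^0_{-1}$, and each local controller may use a private seed. The seeds are independent of each other and of the variables above. Let $\F^0_k$ be generated by $\F^0_{k-1}$ and $(s^i_k\gamma^i_k,\,s^i_k\gamma^i_kx^i_k)_{i=1}^L$. Let $\F^i_k$ be generated by $\F^0_k$, the $i$-th private seed and $x^i_0,\dots,x^i_k$. Then $s^i_k$ is $\F^0_{k-1}$-measurable, $u^{0i}_k$ is $\F^0_k$-measurable, $u^i_k$ is $\F^i_k$-measurable, and all inputs are square integrable.
\end{assumption}

A \emph{strategy} is a choice of grants and inputs as in Assumption \ref{as2}. We write
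\[
q_i=1-p_i,\qquad \nu=\sum_iE|v^i_0|^2,\qquad n^i_k=\sum_{t<k}s^i_t,\qquad m^i_k=E\big[|x^i_k|^2\,\big|\,\F^0_{k-1}\big].
\]
The uplink has a real \emph{packet rate} $M>0$. We impose the usual leaky bucket constraint \cite{cruz}: almost surely,
\begin{align}\label{budget}
\sum_i(n^i_{k+T}-n^i_k)\le MT+M_0\quad\text{for all }k,T\ge0,
\end{align}
where the burst allowance $M_0$ is a finite constant chosen by the designer.

Call $\lambda\in\mathbb R$ \emph{achievable} if there are $C$ and $M_0$ such that, for $\nu=0$ and all laws of the initial states, some strategy satisfies \eqref{budget} and
\begin{align}\label{goal}
E(|X_k|^2+|U_k|^2)\le C\big(e^{\lambda k}E|X_0|^2+\nu\big)\quad\text{for all }k.
\end{align}
Let $\lambda^*$ be the infimum of the achievable $\lambda$. Call the NCS \emph{stabilizable} if there are $\lambda<0$, $C$ and $M_0$ such that \eqref{budget} and \eqref{goal} can be met for all laws of the initial states and additive noises. The strategy may depend on these laws.

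\begin{problem}
Find $\lambda^*$, and decide when the NCS is stabilizable.
\end{problem}

\begin{remark}
System \eqref{sys} is the system of \cite{qxz} in the case where the remote input has one block per subsystem, and without Gaussian assumptions. Dedicated uplinks correspond to $M=L$. Grants are issued by the remote controller, so local controllers cannot signal by staying silent.
\end{remark}

We first show that the content of a packet does not matter, as long as it includes the state. Let the \emph{record} $h^i_k$ consist of the $i$-th private seed, $x^i_0$ and $(w^i_t,v^i_t)_{t<k}$. In the \emph{full-record pattern}, local controller $i$ knows $h^i_k$ at time $k$, and its packet carries $h^i_k$. Every strategy of Assumption \ref{as2} is available in this pattern.

\begin{lemma}\label{lem1}
In the full-record pattern the following hold.

(a) Given $\F^0_k$, the undelivered entries of the records, the later noises and the later channel variables are independent and have their original laws. Hence the pairs $(h^i_{k+1},x^i_{k+1})$, $i=1,\dots,L$, are conditionally independent.

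(b) For every strategy there is a strategy satisfying Assumption \ref{as2} with the same law of $((s^i_t)_{i,\,t\le k},X_k,U_k)$ for each $k$.
\end{lemma}
\begin{proof}
Part (a) follows by induction. The set of entries delivered at time $k$ is determined by $\F^0_{k-1}$ and the $\gamma^i_k$, so it is conditionally independent of their values. Also, $x^i_{k+1}$ is a function of $h^i_{k+1}$ and the common information.

For (b), the controllers apply the given strategy to surrogate records and surrogate common information. We keep the joint law of the surrogates and the true current states equal to the corresponding law in the full-record system. This holds initially, and two updates are needed.

When $x^i_k$ arrives, a new surrogate for $h^i_k$ is drawn with fresh common randomness. It is drawn from the full-record conditional law of $h^i_k$ given $x^i_k$ and the previous common information. It is appended to the surrogate common information, and local controller $i$ adopts it. By (a), this preserves the joint law.

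After a transition, local controller $i$ knows $d=\bar A^ix^i_k+\bar B^iu^i_k+\bar B^{i0}u^{0i}_k$ and $w^i_kd+v^i_k$. With fresh private randomness it draws a surrogate for $(w^i_k,v^i_k)$ from its conditional law given these two vectors, and appends it to its record. This also preserves the joint law. Past grants are functions of the surrogate common information, which is only ever extended, so (b) follows.
\end{proof}

From now on we work in the full-record pattern.

\subsection{Exponents of a Single Subsystem}

In this subsection we consider one subsystem with $v_k=0$ and no budget, and we drop the index $i$. Let $\theta\in[0,1]$ and $\eta\ge0$.

Suppose first that the local controller acts alone. Put $P_0=I$ and
\[
x^TP_{t+1}x=\min_uE[z^TP_tz],\qquad z=(A+w_0\bar A)x+(B+w_0\bar B)u .
\]
This is the standard Riccati recursion, with the minimum attained by a linear feedback, and $x^TP_Nx$ is the least value of $E|x_N|^2$ from $x_0=x$. The numbers $\|P_N\|$ are submultiplicative. Define
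\[
\mu=\lim_N\|P_N\|^{1/N}=\inf_N\|P_N\|^{1/N}.
\]
For each $\mu'>\mu$, periodic repetition of a finite horizon optimal feedback gives a \emph{local feedback} and a constant $C_0\ge1$ with
\begin{align}\label{local}
E(|x_k|^2+|u_k|^2)\le C_0\mu'^kE|x_0|^2 .
\end{align}

Suppose next that both controllers know $x_0=x$, that all seeds are common, and that $s_0=0$. Define
\begin{align}\label{J}
J_N(x)=\inf E\big[|x_N|^{2\theta}e^{\eta n_N}\big],\qquad J_N=\sup_{|x|=1}J_N(x),
\end{align}
where the infimum is over all strategies. The exponent of the subsystem is
\begin{align}
\Lambda(\theta,\eta)&=\max\{\kappa(\theta,\eta),\,\omega(\theta,\eta)\},\label{Lam}\\
\kappa(\theta,\eta)&=\liminf_{N\to\infty}\frac1N\log J_N,\qquad
\omega(\theta,\eta)=\theta\log\mu+\min\{0,\eta+\log q\}.\notag
\end{align}
The term $\kappa$ is the best growth exponent of the moment of order $2\theta$ when each grant costs a factor $e^\eta$. The term $\omega$ accounts for an outage in which no packet arrives. Note that $\Lambda(0,\eta)=0$.

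A strategy in \eqref{J} can be written as a function of the seed, the noises and the arrivals, without reference to $x$. We call it a \emph{rule} in this form. A rule can be run from any initial state. Then $n_N$ does not depend on $x$ and $x_N$ is affine in $x$, so the cost of a rule is continuous in $x$ by dominated convergence.

\begin{lemma}\label{lem2}
Let $\ell\in\mathbb R$, and suppose that either

(a) $\ell>\Lambda(\theta,\eta)$, or

(b) $\theta>0$ and, for some $\mu'>\mu$ and $N\ge1$,
\begin{align}\label{cert}
\zeta:=q\mu'^\theta e^{\eta-\ell}<1,\qquad \frac{pC_0^\theta e^{\eta-\ell N}}{1-\zeta}\,J_N<1 .
\end{align}
Then there are a strategy and constants $C,K_T$, none depending on the initial law, such that for all $T\ge1$ and all $\rho>0$ with $E|x_0|^2\le\rho$,
\begin{align}\label{single}
E\big[(m_T/\rho)^\theta e^{\eta n_T}\big]\le Ce^{\ell T},\qquad
\max_{k\le T}E(|x_k|^2+|u_k|^2+|u^0_k|^2)\le K_T\rho .
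\end{align}
In case (a) with $\eta\ge\log(1/q)$, the strategy issues no grants. In case (b), $\Lambda(\theta,\eta)\le\ell$.
\end{lemma}
\begin{proof}
In case (a) with $\theta=0$ or $\eta\ge\log(1/q)$, use only the local feedback, with $\theta\log\mu'<\ell$. Otherwise (a) implies (b): $\omega<\ell$ gives $\zeta<1$ for $\mu'$ near $\mu$, and $\kappa<\ell$ gives $\liminf_Ne^{-\ell N}J_N=0$.

Assume (b), and choose $J'>J_N$ with $\chi:=pC_0^\theta e^{\eta-\ell N}J'/(1-\zeta)<1$. By continuity and compactness, finitely many rules suffice to obtain a cost below $J'$ from every unit vector. Scaling their inputs by $|x|$ gives an $N$-step \emph{run} from every known state $x$. Its cost is at most $J'|x|^{2\theta}$, and its states and inputs have second moments at most $C|x|^2$.

The strategy alternates searches and runs. A \emph{search} issues a grant at every step and applies the local feedback, with zero remote input, until a packet arrives. A run starts at the arrival time, and the next search starts $N$ steps later. At most $2T+2$ phases begin by time $T$, and up to that time each multiplies second moments by a bounded factor. This gives the second bound in \eqref{single}.

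Let $\tau_0<\tau_1<\cdots$ be the starting times of the runs, $Z_k=e^{\eta n_k-\ell k}$, and $g_j=E[Z_{\tau_j}|x_{\tau_j}|^{2\theta}]$. A search has $d$ failures with probability $pq^d$, independently of the past and of the plant noise. By \eqref{local} and Jensen's inequality, it multiplies the expectation of $Z|x|^{2\theta}$ by at most
\[
\sum_{d\ge0}pq^de^{(\eta-\ell)d}(C_0\mu'^d)^\theta=\frac{pC_0^\theta}{1-\zeta}.
\]
A run, together with the successful grant that starts it, multiplies that expectation by at most $e^{\eta-\ell N}J'$. Hence $g_j\le C\chi^j\rho^\theta$.

Consider the event $H_j=\{\tau_j+N\le T<\tau_{j+1}+N\}$, which belongs to $\F^0_{T-1}$. Condition on $\F^0_{\tau_j}$, and suppose that $t=T-\tau_j-N\ge0$. Then $H_j$ occurs exactly when the next search has $d>t-N$ failures, which has probability at most $q^{t-N}$. For each such $d$, the conditional second moment of $x_T$ is at most $C\mu'^t|x_{\tau_j}|^2$. Indeed, the interval from $\tau_j$ to $T$ consists of one run, $\min(d,t)$ search steps, and fewer than $N$ steps of another run. Also $Z_T\le Z_{\tau_j}e^{(\eta-\ell)(t+N)}$. Jensen's inequality, applied conditionally on $H_j$, gives
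\[
E\big[Z_Tm_T^\theta1_{H_j}\,\big|\,\F^0_{\tau_j}\big]\le C\zeta^tZ_{\tau_j}|x_{\tau_j}|^{2\theta}.
\]
The same argument bounds the contribution of $\{T<\tau_0+N\}$ by $C\rho^\theta$. Summing, $E[Z_Tm_T^\theta]\le C(\rho^\theta+\sum_jg_j)\le C\rho^\theta$, which is the first bound in \eqref{single}.

Finally, this strategy can be used in \eqref{J}, with the arrival at time $0$ simulated from the seed. Since $E[|x_T|^{2\theta}|\F^0_{T-1}]\le m_T^\theta$, we get $\kappa\le\ell$. The inequality $\zeta<1$ gives $\omega<\ell$.
\end{proof}

\subsection{Necessary and Sufficient Stabilizability Conditions}

The next lemma turns control of every weighted product of the $m^i_k$ into control of their sum. A \emph{block} is a strategy of finite length that does not depend on the initial laws.

\begin{lemma}\label{lem3}
Let $\lambda\in\mathbb R$, $\eta_1\ge0$ and $Y=\Delta\times[0,\eta_1]$. Suppose that for every $(\theta,\eta)\in Y$ there are a block of some length $T$ and a constant $K$ with the following property. If $\nu=0$, $\rho_i>0$ and $E|x^i_0|^2\le\rho_i$ for all $i$, then the states and inputs of subsystem $i$ in the block, including $x^i_T$, have second moments at most $K\rho_i$, and
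\begin{align}\label{block}
E\Big[e^{\eta(\sum_in^i_T-MT)}\prod_i(m^i_T/\rho_i)^{\theta_i}\Big]\le\frac{e^{\lambda T}}{32}.
\end{align}
If $\eta_1>0$, suppose also that the blocks with $\eta>\eta_1-1$ issue no grants. Then there are $\lambda'<\lambda$ and $C$ such that, for all laws of the initial states and additive noises, an adaptive concatenation of blocks gives
\begin{align}\label{glued}
E(|X_k|^2+|U_k|^2)\le C\Big(e^{\lambda'k}E|X_0|^2+\nu\sum_{t=0}^ke^{\lambda't}\Big)\quad\text{for all }k.
\end{align}
If $\eta_1>0$, it satisfies \eqref{budget} with an $M_0$ that does not depend on these laws.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

We can now state the main result. Let $\Lambda_i$ be the function \eqref{Lam} of subsystem $i$.

\begin{theorem}\label{th1}
Under Assumptions \ref{as1} and \ref{as2} and the budget \eqref{budget},
\begin{align}\label{main}
\lambda^*=\max_{\theta\in\Delta,\ \eta\ge0}\Big[\sum_{i=1}^L\Lambda_i(\theta_i,\eta)-\eta M\Big].
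\end{align}
The NCS is stabilizable if and only if $\lambda^*<0$, that is, if and only if
\begin{align}\label{cond}
\sum_{i=1}^L\Lambda_i(\theta_i,\eta)<\eta M\quad\text{for all }\theta\in\Delta\text{ and }\eta\ge0 .
\end{align}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
For $\eta>0$, the ratio $\Lambda_i(\theta_i,\eta)/\eta$ acts as an effective bandwidth of loop $i$. Condition \eqref{cond} says that these bandwidths must fit into $M$ for every way of dividing the moment order $2$ among the loops. By Lemma \ref{lem1}, no encoding of the packets can improve on it.
\end{remark}

\section{Explicit Solution for Scalar Subsystems}

Consider scalar subsystems with no local actuator and a noise-free remote input:
\begin{align}\label{scalar}
x^i_{k+1}=a^i_kx^i_k+u^{0i}_k+v^i_k,\qquad a^i_k=A^i+w^i_k\bar A^i,
\end{align}
where each gain $a^i_k$ is nonconstant. Define
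\[
\alpha_i(\theta)=E|a^i_0|^{2\theta},\qquad\beta_i(\theta)=\min_{d\in\mathbb R}E|a^i_0-d|^{2\theta},\qquad
\varphi_i=\log\alpha_i,\qquad\psi_i=\log(p_i\beta_i+q_i\alpha_i).
\]
The minimum is attained, and $0<\beta_i(\theta)\le\alpha_i(\theta)\le\alpha_i(1)^\theta$. The quantity $\beta_i$ is of the same one-step type as the control capacity of \cite{rs}. For $I,S\subseteq\{1,\dots,L\}$, put
\begin{align}\label{G}
G(\theta,I,S)=\sum_{i\in S\setminus I}\psi_i(\theta_i)+\sum_{i\notin S\cup I}\varphi_i(\theta_i)+\sum_{i\in I}\theta_i\varphi_i(1)+\sum_{i\in I\cap S}\log q_i .
\end{align}
Here $S$ stands for the granted subsystems and $I$ for those in outage.

\begin{theorem}\label{th2}
Consider \eqref{scalar} under Assumptions \ref{as1} and \ref{as2}.

(a) The exponents in Theorem \ref{th1} are given by $\mu_i=\alpha_i(1)$ and $\kappa_i(\theta,\eta)=\min\{\varphi_i(\theta),\eta+\psi_i(\theta)\}$.

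(b) Replace \eqref{budget} by the requirement that $\{i:s^i_k=1\}\in\mathcal S$ at every step, where $\mathcal S$ is any nonempty family of subsets of $\{1,\dots,L\}$. Then
\begin{align}\label{hard}
\lambda^*=\max_{\theta\in\Delta}\ \max_I\ \min_{S\in\mathcal S}G(\theta,I,S),
\end{align}
and the NCS is stabilizable if and only if $\lambda^*<0$. If all initial states are nonconstant, then every strategy has $E|X_k|^2\ge ce^{\lambda^*k}$, whatever the additive noises.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Consider one subsystem and drop $i$. If the last arrival up to time $k$ occurred at $\tau$, put $Q_k=\beta(\theta)\alpha(\theta)^{k-\tau}|x_\tau|^{2\theta}$. If there was none, put $Q_k=\alpha(\theta)^{k+1}\min_dE|x_0-d|^{2\theta}$. We claim that
\begin{align}\label{Q}
E\big[|x_{k+1}|^{2\theta}\,\big|\,\F^0_k\big]\ge Q_k,\qquad k\ge-1 .
\end{align}
Given $\F^0_k$, the inputs are constants and $(a_t,v_t)_{\tau\le t\le k}$ has its original law. Moreover,
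\[
x_{k+1}=a_k\cdots a_{\tau+1}x_\tau a_\tau+(\text{terms not involving }a_\tau).
\]
Integrating first over $a_\tau$ gives \eqref{Q}. If there was no arrival, integrate first over $x_0$.

By \eqref{Q}, $E[Q_{k+1}|\F^0_k]$ is at least $e^{\psi(\theta)}Q_k$ if $s_{k+1}=1$, and it equals $e^{\varphi(\theta)}Q_k$ otherwise. Applied to \eqref{J} with $Q_0=\beta(\theta)$, this gives $\kappa\ge\min\{\varphi,\eta+\psi\}$. Equality is obtained by granting never or always, with the input
\begin{align}\label{gain}
u^0_k=-s_k\gamma_k\,d(\theta)\,x_k,
\end{align}
where $d(\theta)$ attains $\beta(\theta)$. Clearly $\mu=\alpha(1)$, so (a) holds.

Now fix $\theta\in\Delta$ and $I$, and let the initial states be nonconstant. For $i\notin I$ define $Q^i_k$ as above, with $\theta_i$. For $i\in I$ put $Q^i_k=(\alpha_i(1)^{k+1}\mathrm{Var}\,x^i_0)^{\theta_i}$ if no packet from $i$ has arrived up to time $k$, and $Q^i_k=0$ otherwise. By \eqref{Q} and Jensen's inequality, $(m^i_{k+1})^{\theta_i}\ge Q^i_k$ in both cases. The $Q^i_{k+1}$ are independent given $\F^0_k$, by Lemma \ref{lem1}. So the conditional expectation of their product is at least $e^{G(\theta,I,S)}\prod_iQ^i_k$, where $S$ is the set granted at time $k+1$. Therefore
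\begin{align}\label{low}
E|X_k|^2\ge E\prod_i(m^i_k)^{\theta_i}\ge E\prod_iQ^i_{k-1}\ge c\exp\Big(k\min_{S\in\mathcal S}G(\theta,I,S)\Big).
\end{align}

\emph{Achievability.} Suppose that $\min_SG(\theta,I,S)<\lambda$ for all $\theta$ and $I$. We construct the blocks of Lemma \ref{lem3} with $\eta_1=0$. Fix $\theta$, and divide $T$ steps into epochs of length $N$. Let $I_k$ be the set of subsystems from which nothing has arrived in the current epoch before time $k$. Grant a set $S_k\in\mathcal S$ that minimizes $G(\theta,I_k,S)$, and use the inputs \eqref{gain} with $\theta_i$. The second moment bounds of Lemma \ref{lem3} are clear.

The arrival pattern is independent of the initial states and plant noises, so the subsystems are independent given the pattern. Let $\tau$ be the time of the last arrival from $i$ in the block. Given the pattern, the expectation of $(m^i_T/\rho_i)^{\theta_i}$ is at most a product of one factor for each $k<T$:
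\begin{itemize}
\item for $k<\tau$, the factor is $\beta_i(\theta_i)$ at an arrival and $\alpha_i(\theta_i)$ otherwise;
\item for $k=\tau$, it is $(E|a^i_0-d_i(\theta_i)|^2)^{\theta_i}$;
\item for $k>\tau$, or for all $k$ if nothing arrives, it is $\alpha_i(1)^{\theta_i}$.
\end{itemize}
Define $f^i_k=\alpha_i(1)^{\theta_i}$ if $i\in I_k$. If $i\notin I_k$, let $f^i_k$ be $\beta_i(\theta_i)$ at an arrival and $\alpha_i(\theta_i)$ otherwise. The listed factor is at most $f^i_k$, except possibly from $\tau$ to the end of its epoch, where the ratio is bounded. Hence the left side of \eqref{block} is at most $C^NE\prod_{k<T}\prod_if^i_k$, with $C$ independent of $N$ and $T$.

Multiply $f^i_k$ by $\varepsilon\in(0,1)$ at the first arrival from $i$ in each epoch. This reduces the whole product by a factor of at most $\varepsilon^{-LT/N}$. Given the past, the modified product for step $k$ has expectation $e^{G(\theta,I_k,S_k)}$, with $q_i$ replaced by $q_i+\varepsilon p_i$ in the last sum of \eqref{G}. For small $\varepsilon$ this is at most $e^{\lambda_1}$, for some $\lambda_1<\lambda$. The left side of \eqref{block} is thus at most $C^N\varepsilon^{-LT/N}e^{\lambda_1T}$. Taking $N$ large, and then $T$ a large multiple of $N$, gives \eqref{block}.

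Lemma \ref{lem3} now gives $\lambda^*<\lambda$, and it gives stabilizability if $\lambda=0$. Together with \eqref{low}, this proves \eqref{hard} with a supremum over $\theta$. If the supremum were not attained, we could take $\lambda$ equal to it and obtain $\lambda^*<\lambda^*$. The remaining claims follow from \eqref{low}.
\end{proof}

For identical subsystems with Gaussian gains, the criterion reduces to at most $L$ inequalities.

\begin{corollary}\label{cor1}
Let the subsystems \eqref{scalar} have a common $p$ and gains distributed as $a\sim\mathcal N(A,\sigma^2)$, $\sigma>0$. Allow at most $M$ grants at each step, where $M\ge1$ is an integer. Then $\beta(\theta)=(2\sigma^2)^\theta\Gamma(\theta+\frac12)/\sqrt\pi$, and
\begin{align}\label{finite}
\lambda^*=\max\Big\{\psi(1),\ \max_{M<j\le L}\big[M\psi(1/j)+(j-M)\varphi(1/j)\big]\Big\}.
\end{align}
Suppose that $e^{\psi(1)}=\sigma^2+qA^2<1$. If $E|a|^{2/(M+1)}\le1$, the NCS is stabilizable for every $L$, and such an $M$ exists when $E\log|a|<0$. If $E\log|a|>0$, then for each $M$ it is stabilizable for only finitely many $L$.
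\end{corollary}
\begin{proof}
For each $t$, the probability $Pr(|a-d|\le t)$ is largest at $d=A$, which gives $\beta$. Moments are log-convex in their order, and sums of log-convex functions are log-convex. So $\varphi$ and $\psi$ are convex, with $\varphi(0)=\psi(0)=0$ and $\psi\le\varphi$.

If $I\ne\emptyset$, granting a member of $I$ gives $G\le\varphi(1)+\log q\le\psi(1)$. If $I=\emptyset$, order the $\theta_i$ decreasingly and grant the first $\min(M,L)$ subsystems. Then $G$ is convex on the ordered simplex, whose vertices are the uniform vectors on the first $j$ coordinates. At these vertices the chosen set minimizes $G$. Since $j\psi(1/j)\le\psi(1)$, we obtain \eqref{finite}.

If $\psi(1)<0$ and $\varphi(1/(M+1))\le0$, convexity makes every term of \eqref{finite} negative. Finally, $\varphi'(0)=2E\log|a|$, and the bracket in \eqref{finite} tends to this number as $j\to\infty$.
\end{proof}

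\section{Discussions}

\subsection{Additive Noise Case}

\begin{corollary}
In the setting of Theorem \ref{th1}, suppose that $w^i_k=0$ and that each pair $(A^i,[B^i\ B^{i0}])$ is controllable. Then $\lambda^*=\max_i\log\big(\mu_iq_i^{\min(M,1)}\big)$.
\end{corollary}
\begin{proof}
A known state can be steered to zero without grants, so $\kappa_i(\theta,\eta)=-\infty$ for $\theta>0$. Hence $\Lambda_i(\theta_i,\eta)\le\theta_i\omega_i(1,\eta)$, with equality for $\theta_i\in\{0,1\}$. The maximum in \eqref{main} is therefore attained at a vertex of $\Delta$, and maximizing over $\eta$ gives the claim.
\end{proof}

Here $\sqrt{\mu_i}$ is the largest modulus of a mode of $A^i$ that is not reachable from $B^i$, or zero if there is none. For $M\ge1$ we recover the thresholds of \cite{oan} for dedicated uplinks. As in \cite{liu}, sharing the uplink then costs nothing in stabilizability. The limit on $L$ in Corollary \ref{cor1} is thus caused by the multiplicative noise.

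\subsection{Large Networks}

Consider $L$ copies of one subsystem \eqref{sys} of any dimension, with a common $p$. Let $M^*(L)$ be the infimum of the rates $M$ for which the NCS is stabilizable under \eqref{budget}. In the single-subsystem setting of \eqref{J}, define the \emph{logarithmic packet rate}
\[
R=\liminf_{N\to\infty}\ \sup_{|x|=1}\ \inf\Big\{\frac{E\,n_N}{N}\ :\ E\log|x_N|\le0\Big\}.
\]
This definition places no bound on the growth of any moment of positive order.

\begin{theorem}\label{th3}
Under Assumptions \ref{as1} and \ref{as2}, suppose that the subsystem is stabilizable over a dedicated uplink, that is, for $L=M=1$. Then $M^*(L)\ge LR$ for every $L$, and $M^*(L)/L\to R$ as $L\to\infty$.
\end{theorem}
\begin{proof}
Suppose that the rate $M$ suffices, and start all copies at the same unit vector with $\nu=0$. For large $N$, \eqref{goal} and Jensen's inequality give $E\log|x^i_N|\le0$ for all $i$. By \eqref{budget}, some $i$ has $E\,n^i_N\le(MN+M_0)/L$. The controllers of a single subsystem can simulate the other copies from their seed. Thus $R\le M/L$, and in particular $R\le1$.

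For the upper bound, Theorem \ref{th1} gives $\Lambda(1,0)\le-c_1$ for some $c_1>0$. By Jensen's inequality and $n_N\le N$, we have $\kappa(\theta,\eta)\le\eta-c_1\theta$. The same bound holds for $\omega$, because $\log(\mu q)\le-c_1$. Using only the local feedback gives a second bound, so that
\begin{align}\label{crude}
\Lambda(\theta,\eta)\le\min\{\eta-c_1\theta,\ \theta\log\mu\}.
\end{align}
Fix $\varepsilon>0$. We claim that for some $\eta_0>0$,
\begin{align}\label{small}
\Lambda(\theta,\eta)\le(R+2\varepsilon)\eta\qquad(0\le\theta\le1,\ 0<\eta\le\eta_0).
\end{align}
By \eqref{crude}, only $0<\theta<\eta/c_1$ needs attention. We verify \eqref{cert} with $\ell=(R+2\varepsilon)\eta$ and a fixed $\mu'>\mu$. As $\eta\to0$ we have $\zeta=q+O(\eta)$. So for small $\eta$, $\zeta<1$ and $\log[pC_0^\theta e^\eta/(1-\zeta)]\le C_1\eta$, where $C_1$ does not depend on $N$.

Choose $N>(C_1+1/c_1)/\varepsilon$ such that every unit vector has a rule with $E\,n_N<(R+\varepsilon)N$ and $E\log|x_N|\le0$. For such a rule, $E\log(\delta+|x_N|^2)<1$ for some $\delta>0$, and this remains true for nearby initial states. Finitely many rules and values of $\delta$ therefore cover the unit sphere. For these, $\log(\delta+|x_N|^2)$ is uniformly bounded below and its exponential has uniformly bounded mean. Apply $e^z\le1+z+z^2e^{z^+}$ to $z=\theta\log(\delta+|x_N|^2)+\eta n_N$. This gives
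\[
\log J_N\le\theta+(R+\varepsilon)N\eta+O(\eta^2).
\]
The logarithm of the second expression in \eqref{cert} is thus at most $(C_1+1/c_1-\varepsilon N)\eta+O(\eta^2)$, which is negative for small $\eta$. Lemma \ref{lem2} proves \eqref{small}.

Take $M=(R+3\varepsilon)L$. Condition \eqref{cond} holds at $\eta=0$ by \eqref{crude}, and for $0<\eta\le\eta_0$ by \eqref{small}. For $\eta>\eta_0$ its left side is at most $\log\mu$, which is less than $\eta_0M$ when $L$ is large.
\end{proof}

For the subsystems of Corollary \ref{cor1} with $\psi(1)<0<E\log|a|$, this rate is
\begin{align}\label{R}
R=\frac{E\log|a|}{p\,\big(E\log|a|-E\log|a-A|\big)}.
\end{align}
To see this, let $f=\varphi/(\varphi-\psi)$. As $\theta\to0$, $f(\theta)$ tends to the right side $R_0$ of \eqref{R}. Condition \eqref{cond} at $\theta_i=1/L$ and $\eta=(\varphi-\psi)(1/L)$ requires $M>Lf(1/L)$. By \eqref{finite}, an integer $M$ suffices if $M>jf(1/j)$ for $M<j\le L$. This holds for $M=\lceil(R_0+\varepsilon)L\rceil$ and large $L$. Hence $M^*(L)/L\to R_0$.

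\subsection{Failure of Separation}

Call a schedule \emph{state-independent} if the grants depend only on the common seed and on which past packets arrived. This class contains all periodic, random and age-based schedules. The inputs may still be arbitrary.

\begin{corollary}\label{cor3}
Consider $L$ identical subsystems \eqref{scalar} with a common $p$, nonconstant initial states and at most one grant per step. With a state-independent schedule,
\[
E|X_k|^2\ge c\,\Big(\alpha(1)\Big[q+p\big(\beta(1)/\alpha(1)\big)^{1/L}\Big]\Big)^k .
\]
\end{corollary}
\begin{proof}
Condition on the common seed and on all channel variables. This fixes the arrivals and leaves the laws of the initial states and plant noises unchanged. Iterating \eqref{Q} with $\theta=1$ shows that the conditional second moment of $x^i_k$ is at least $c\,\alpha(1)^k(\beta(1)/\alpha(1))^{j_i}$, where $j_i$ counts the arrivals from $i$ before time $k$. Bound the sum over $i$ from below by the geometric mean, and take expectations. Each step adds one to $\sum_ij_i$ with conditional probability at most $p$, and adds zero otherwise. The bound follows.
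\end{proof}

\section{Numerical Examples}

Both examples use identical subsystems \eqref{scalar}, with $p=0.9$ and one grant per step.

\subsection{State-Dependent and State-Independent Schedules}

Let $a\sim\mathcal N(0.8,0.81)$. Then $\alpha(1)=1.45$, $\beta(1)=0.81$ and $e^{\psi(1)}=0.874$. So the subsystem is mean-square unstable in open loop and stabilizable over a dedicated uplink. With $\Phi$ the standard normal distribution function,
\[
E|a|=0.9\sqrt{2/\pi}\,e^{-32/81}+0.8\,\big(2\Phi(8/9)-1\big)\approx0.984<1 .
\]
By Corollary \ref{cor1}, one grant per step stabilizes any number of copies.

For $L=2$, the growth factor in Corollary \ref{cor3} is $0.145+0.9\sqrt{1.45\cdot0.81}\approx1.12$. So no state-independent schedule stabilizes even two copies, whatever controllers are used.

Informally, the second moment of one subsystem is driven by rare large excursions, and simultaneous excursions of two subsystems are too rare to matter. A scheduler that looks at the states can give the uplink to the subsystem that is in an excursion.

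\subsection{Different Noise Laws with the Same Variance}

Let $|a|$ be uniform on $[1,b]$, where $1+b+b^2=4.35$, so that $b\approx1.397$. Give $a$ an independent sign with mean $1.6/(1+b)$. Then $Ea=0.8$ and $Ea^2=1.45$, exactly as in the first example.

Now $E\log|a|>0$. Since $a$ has a bounded density, $\inf_dE\log|a-d|>-\infty$, and Jensen's inequality gives $\beta(\theta)\to1$ as $\theta\to0$. Taking $\theta_i=1/L$ and $I=\emptyset$ in \eqref{hard}, we obtain
\[
\lambda^*\ge\psi(1/L)+(L-1)\varphi(1/L)\longrightarrow2E\log|a|>0 .
\]
For large $L$ this NCS is not stabilizable, while the NCS of the first example is. The two have the same system matrices, loss probabilities and noise variances. No criterion based on those data alone can therefore decide stabilizability over a shared uplink.

\section{Conclusion}

For multiplicative noise subsystems with separate remote inputs, polled over a lossy uplink with finite bursts, we have reduced mean-square stabilizability exactly to exponents of the single subsystems. For scalar subsystems of the form \eqref{scalar} the criterion is explicit and needs no bursts. It depends on fractional moments of the noises, and attaining it can require a schedule that reacts to the states.

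The results describe a limit, and the block lengths and constants of our strategies may be very large. We have not treated vector subsystems without bursts, a remote input common to several subsystems, or transmissions triggered by the local controllers. In the first two cases \eqref{cond} remains necessary, since they only restrict the strategies.

\section*{Appendix A: Proof of Lemma \ref{lem3}}

\emph{Step 1: finitely many blocks suffice.} Fix $y=(\theta,\eta)\in Y$ and its block, and write $\varepsilon=e^{\lambda T}/32$. For $\delta\in(0,1]$, put
\[
\xi_i=\delta+m^i_T/\rho_i,\qquad D=\Big(\log\xi_1,\dots,\log\xi_L,\ \sum_in^i_T-MT\Big),\qquad\Xi=\max_{y'\in Y}e^{y'\cdot D}.
\]
All bounds in this step are uniform in the initial laws and the $\rho_i$. First, $E\,\Xi\le K':=e^{\eta_1LT}L(1+K)$. Let $\vartheta$ be the least positive $\theta_i$. For $t_i\ge0$, subadditivity of $t\mapsto t^{\theta_i}$ gives
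\[
\prod_i(\delta+t_i)^{\theta_i}\le\prod_it_i^{\theta_i}+2^L\delta^\vartheta\Big(1+\sum_it_i\Big).
\]
By \eqref{block}, we can therefore fix $\delta$ so that $Ee^{y\cdot D}\le2\varepsilon$.

Since $Y$ is a polytope, the set $Y_t=(1-t)y+tY$ is a neighborhood of $y$ in $Y$ for each $t\in(0,1)$. For $y'\in Y_t$ we have $e^{y'\cdot D}\le(e^{y\cdot D})^{1-t}\Xi^t$. By H\"older's inequality, for small $t$,
\[
E\max_{y'\in Y_t}e^{y'\cdot D}\le(2\varepsilon)^{1-t}K'^t\le3\varepsilon .
\]
Choose $d_y\in(0,1]$ such that all points of $Y$ within distance $2d_y$ of $y$ lie in $Y_t$.

Finitely many open balls with centers $y$ and radii $d_y$ cover $Y$. Keep only their blocks. Let $d$ be the least radius and $\bar T$ the greatest length among them. Choose $H>0$ so large that $e^{-Hd^2/2}K'\le\varepsilon$ for each of these blocks. To each $y\in Y$ assign the block of the first ball that contains it. Treating $|y'-y|\le d$ and $|y'-y|>d$ separately, we find that the assigned block satisfies
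\begin{align}\label{robust}
E\max_{y'\in Y}\exp\Big(y'\cdot D-\frac H2|y'-y|^2\Big)\le4\varepsilon=\frac{e^{\lambda T}}8 .
\end{align}

\emph{Step 2: the potential.} For $\rho\in(0,\infty)^L$ and $b\in\mathbb R$, let $z=(\log\rho_1,\dots,\log\rho_L,b)$ and
\[
W(\rho,b)=\max_{y\in Y}\exp\Big(y\cdot z-\frac H2|y|^2\Big).
\]
The maximizer $y(\rho,b)=(\theta,\eta)$ is the projection of $z/H$ onto $Y$. We use four properties.
\begin{itemize}
\item[(W1)] $W$ is nondecreasing and homogeneous of degree one in $\rho$, and $e^{-H/2}\max_i\rho_i\le W\le e^{\eta_1b^+}\max_i\rho_i$.
\item[(W2)] $\eta=\min(\eta_1,b^+/H)$, and $W(\rho,b)=W(\rho,b^+)$.
\item[(W3)] If $\theta_i>0$, then $\max_j\rho_j\le e^H\rho_i$. Indeed, optimality gives $\log\rho_j-H\theta_j\le\log\rho_i-H\theta_i$ for all $j$.
\item[(W4)] By strong concavity, $y'\cdot z-\frac H2|y'|^2\le\log W(\rho,b)-\frac H2|y'-y(\rho,b)|^2$ for all $y'\in Y$.
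\end{itemize}

\emph{Step 3: the strategy.} If $E|X_0|^2+\nu=0$, the claim is trivial. Otherwise start with $\rho_i=E|X_0|^2+\nu$ and $b=0$. At the starting time $t$ of a block, the pair $(\rho,b)$ will be $\F^0_{t-1}$-measurable, with $\rho_i>0$ and $\rho_i\ge m^i_t$. Use the block assigned to $y(\rho,b)$, with a fresh seed, and let $T$ be its length.

Within the block write $x^i_k=\bar x^i_k+\tilde x^i_k$, where
\[
\tilde x^i_t=0,\qquad\tilde x^i_{k+1}=(A^i+w^i_k\bar A^i)\tilde x^i_k+v^i_k .
\]
Then $\bar x^i$ obeys \eqref{sys} without additive noise, and the block is applied to $\bar x^i$. This is possible in the full-record pattern. By Lemma \ref{lem1}(a), the states $x^i_t$ are independent given $\F^0_{t-1}$. The packets also deliver additive noises and older record entries, but these do not change the conditional second moment of $\bar x^i_{t+T}$. Indeed, nothing about subsystem $i$ is delivered without an arrival from it, and after an arrival the only unknowns in $\bar x^i_{t+T}$ are later multiplicative noises. So \eqref{robust} holds conditionally on $\F^0_{t-1}$, with $\xi$ and $D$ computed from $\bar x$.

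Let $r_i=E[|\tilde x^i_{t+T}|^2|\F^0_{t+T-1}]$, so that $E[r_i|\F^0_{t-1}]\le C\nu$. At the end of the block, set
\[
\rho_i'=2(\xi_i\rho_i+r_i),\qquad b'=(b+D_{L+1})^+ .
\]
Then $\rho'_i>0$ and $\rho'_i\ge m^i_{t+T}$, as required.

\emph{Step 4: the budget.} Let $\eta_1>0$. If $b\ge H\eta_1$, then $\eta=\eta_1$ by (W2). The center of the assigned ball then has a price above $\eta_1-1$, so no grants are issued and $b'\le b$. Hence $b\le\bar b:=H\eta_1+L\bar T$ at all times. Since $b'\ge b+D_{L+1}$, any consecutive blocks of total length $T'$ use at most $MT'+\bar b$ grants. So \eqref{budget} holds with $M_0=\bar b+2L\bar T$. Whether or not $\eta_1>0$, (W1) now gives $c\max_i\rho_i\le W\le C\max_i\rho_i$ for every value of $b$ that occurs.

\emph{Step 5: the drift.} Write $\xi\rho=(\xi_i\rho_i)_i$. By (W2), (W4) and \eqref{robust},
\[
E[W(\xi\rho,b')|\F^0_{t-1}]\le\tfrac18e^{\lambda T}W(\rho,b).
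\]
Let $\theta'$ be the first component of $y(\xi\rho+r,b')$. If $r_i\le\xi_i\rho_i$ whenever $\theta'_i>0$, then $W(\xi\rho+r,b')\le2W(\xi\rho,b')$. Otherwise some $i$ has $\theta_i'>0$ and $r_i>\xi_i\rho_i$. By (W3), every coordinate of $\xi\rho+r$ is then at most $2e^Hr_i$. In both cases,
\[
W(\rho',b')\le4W(\xi\rho,b')+C\sum_ir_i .
\]
With $\lambda'=\lambda-(\log2)/\bar T$, it follows that
\begin{align}\label{drift}
E[W(\rho',b')|\F^0_{t-1}]\le\tfrac12e^{\lambda T}W(\rho,b)+C\nu\le e^{\lambda'T}W(\rho,b)+C\nu .
\end{align}
For $t\le k<t+T$, define $W_k=e^{\lambda'(k-t)}W(\rho,b)$. The event that a block of length $T$ starts at $t$ belongs to $\F^0_{t-1}$. Summing over the possible blocks that contain $k$, and using \eqref{drift} for those that end at $k+1$, we get $EW_{k+1}\le e^{\lambda'}EW_k+C\nu$. In the same way, the second moment bounds of the blocks give $E(|X_k|^2+|U_k|^2)\le C(EW_k+\nu)$. Since $W_0\le E|X_0|^2+\nu$, inequality \eqref{glued} follows. \hfill$\square$

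\section*{Appendix B: Proof of Theorem \ref{th1}}

Write $F(\theta,\eta)=\sum_i\Lambda_i(\theta_i,\eta)-\eta M$.

\emph{Necessity.} Fix $\theta\in\Delta$ and $\eta\ge0$. We show that every achievable $\lambda$ is at least $F(\theta,\eta)$. Let $\nu=0$, and put
\[
I=\{i:\omega_i(\theta_i,\eta)>\kappa_i(\theta_i,\eta)\},\qquad\pi_i=\min(1,q_ie^\eta).
\]

\emph{Step 1: the product problem splits.} For $i\notin I$, let $J^i_t(x)$ be the value \eqref{J} with parameters $(\theta_i,\eta)$. More generally, let $z$ be a square integrable function of random data that are known to the local controller and not yet delivered. Let $J^i_t[z]$ be the same infimum for the initial state $z$. A known initial state is the special case with no such data.

Consider the network just after the packets of some step have arrived, with $t\ge1$ transitions to go. Suppose that the undelivered data of different subsystems are independent, and let $z^i$ be the states. Let $\Pi$ be the product of the following factors: the final value of $|x^i|^{2\theta_i}$ for each $i\notin I$; a factor $e^\eta$ for each grant in the remaining $t-1$ polling steps; and the indicator that no packet from $I$ arrives in those steps. We claim that every joint strategy satisfies
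\begin{align}\label{tensor}
E\,\Pi\ge\prod_{i\in I}\pi_i^{t-1}\prod_{i\notin I}J^i_t[z^i].
\end{align}

We use induction on $t$, and we may condition on the common seed. The current inputs of each subsystem are then functions of its own data. So the next states $\hat z^i$ are independent, and the next grants $s^i$ are constants. For $t=1$, \eqref{tensor} follows from independence.

For $t>1$, condition on the next arrivals and packets. By Lemma \ref{lem1}(a), the induction hypothesis applies. It bounds the conditional expectation of $\Pi$ from below by a product whose $i$-th factor depends only on $\hat z^i$ and the $i$-th channel variable. These factors are independent. For $i\in I$, the factor has expectation $(q_ie^\eta)^{s^i}\pi_i^{t-2}\ge\pi_i^{t-1}$. For $i\notin I$, it has expectation
\begin{align}\label{bell}
e^{\eta s^i}\Big(s^ip_i\,E\big[J^i_{t-1}(\hat z^i)\big]+(1-s^ip_i)\,J^i_{t-1}[\hat z^i]\Big).
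\end{align}

It remains to see that \eqref{bell} is at least $J^i_t[z^i]$. The function $J^i_{t-1}(\cdot)$ is an infimum of continuous costs of rules. By the Lindel\"of property it is the infimum over a countable list of rules, and in particular it is measurable. Consider the single-subsystem strategy that uses the given current inputs and the grant $s^i$. If no packet arrives, it continues nearly optimally for $J^i_{t-1}[\hat z^i]$. If a packet arrives, it uses the best of the first $j$ rules of the list for the received state. Its inputs are square integrable. By dominated convergence as $j\to\infty$, its cost can be made arbitrarily close to \eqref{bell}. This proves \eqref{tensor}.

\emph{Step 2: the lower bound.} Fix $N$. For $i\notin I$, let $x^i_0$ be a deterministic unit vector with $J^i_N(x^i_0)\ge J^i_N/2$. Include the private seeds of these subsystems in the common seed, which only enlarges the set of strategies. For $i\in I$, let $x^i_0=\pm e^i$ with equal probabilities, where $e^i$ is a unit eigenvector of $P^i_N$ for its largest eigenvalue.

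Let $\Omega$ be the event that no packet from $I$ arrives before time $N$. On $\Omega$,
\begin{align}\label{blind}
m^i_N\ge\|P^i_N\|\ge\mu_i^N\qquad(i\in I).
\end{align}
To see this, condition on $\F^0_{N-1}$. On $\Omega$, the record of subsystem $i$ has its original law, the remote inputs are constants, and the local inputs are nonanticipative functions of the record. Let $x^+$ and $x^-$ be the resulting trajectories from $e^i$ and $-e^i$, with the same noises and private seed. Then $(x^+-x^-)/2$ is a trajectory from $e^i$ with zero remote input and a nonanticipative local input. Its final second moment is therefore at least $\|P^i_N\|$. Since $\frac12(|x^+_N|^2+|x^-_N|^2)\ge|\frac12(x^+_N-x^-_N)|^2$, we obtain \eqref{blind}.

By \eqref{blind}, Jensen's inequality and conditional independence,
\[
E|X_N|^2\ge E\prod_i(m^i_N)^{\theta_i}\ge\prod_{i\in I}\mu_i^{\theta_iN}\ E\Big[1_\Omega\prod_{i\notin I}|x^i_N|^{2\theta_i}\Big].
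\]
By \eqref{budget}, inserting the factor $\exp\big(\eta(\sum_in^i_N-MN-M_0)\big)\le1$ can only decrease the last expectation. The polling step at time $0$ contributes a factor of at least $\prod_{i\in I}\pi_i$, and \eqref{tensor} with $t=N$ applies after it. Hence every strategy that obeys \eqref{budget} has
\[
E|X_N|^2\ge2^{-L}e^{-\eta(MN+M_0)}\prod_{i\in I}e^{N\omega_i(\theta_i,\eta)}\prod_{i\notin I}J^i_N .
\]
If $\lambda$ is achievable, some such strategy makes the left side at most $CLe^{\lambda N}$, with $C$ and $M_0$ independent of $N$. Take logarithms, divide by $N$, and let $N\to\infty$. This gives $\lambda\ge F(\theta,\eta)$. Thus $\lambda^*\ge\sup F$, and stabilizability implies \eqref{cond}.

\emph{Sufficiency.} Let $\eta_1=1+\max_i\log(1/q_i)$ and $Y=\Delta\times[0,\eta_1]$. Suppose that $F<\lambda$ at every point of $Y$. Given $(\theta,\eta)\in Y$, choose real numbers $\ell_i>\Lambda_i(\theta_i,\eta)$ with $\sum_i\ell_i-\eta M<\lambda$. Run the strategies of Lemma \ref{lem2} for $T$ steps, with independent seeds. The subsystems are then independent, so the left side of \eqref{block} is at most $C\exp\big(T(\sum_i\ell_i-\eta M)\big)$. Hence \eqref{block} holds for large $T$. The second moment bounds follow from \eqref{single}, and no grants are issued when $\eta>\eta_1-1$.

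Lemma \ref{lem3} gives $\lambda^*<\lambda$. Taking $\lambda=0$ in it shows that \eqref{cond} implies stabilizability. By Lemma \ref{lem1}(b), all these strategies can be implemented under Assumption \ref{as2}.

Combining both parts gives $\lambda^*=\sup F=\sup_YF$. If this value were finite and not attained on $Y$, we could take $\lambda=\lambda^*$ and obtain $\lambda^*<\lambda^*$. So the supremum is a maximum, and \eqref{main} is proved. \hfill$\square$

\end{document}
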